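# Higher-order symmetric duality over cones without definite Hessians or independent gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the strong duality theorem of Tang, Yang and Gao for a higher-order symmetric pair of multiobjective programs over cones. Their theorem assumes a definite Hessian, linearly independent gradients, and a condition forcing the higher-order variable to vanish. Our first theorem contains theirs. It replaces definiteness by a weaker rank condition, or by a strict maximum condition involving no second derivatives. It also dispenses with independence under proper efficiency or a strong pseudoinvexity assumption, provided that the solution satisfies the cone constraint of the dual. Our second theorem uses none of the three assumptions. In their place it requires coercivity, a scalarized weak duality inequality, a necessary attainment condition, and again proper efficiency or strong pseudoinvexity. Compatibility conditions between the two higher-order terms are retained throughout. Counterexamples and a converse duality theorem are also given.

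*2020 Mathematics Subject Classification.* 90C29, 90C46, 90C26.

*Key words and phrases.* Multiobjective programming, higher-order symmetric duality, strong duality, proper efficiency.

## 1. Introduction

Symmetric duality goes back to Dorn [8] and to Dantzig, Eisenberg and Cottle [6]. Bazaraa and Goode [3] extended it to cone constraints, while Mond and Weir [14] and Chandra and Kumar [4] treated generalized convex functions. Following Mangasarian's work on higher-order duals [11], many higher-order symmetric pairs have been studied for multiobjective problems [1, 10, 16, 19, 20]. Strong duality for these pairs is usually obtained by eliminating Fritz John multipliers. To our knowledge, the existing theorems all use a nonsingular Hessian together with independence or nonvanishing conditions on gradients. Debnath, Gupta and Ahmad [7] removed one of the auxiliary hypotheses of [19].

The closest result to ours is Theorem 3.2 of Tang, Yang and Gao [17]. Apart from compatibility conditions, it assumes the following at an efficient solution, in the notation of Sections 2 and 3:

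- (T1) $\nabla_{pp}h$ is positive or negative definite;
- (T2) the $k$ vectors $\nabla_yf_i+e_i\nabla_ph\in\mathbb R^m$ are linearly independent;
- (T3) $\bar p^T\bar w=0$ implies $\bar p=0$.

Condition (T1) excludes the first-order case $h\equiv0$. Condition (T2) excludes every problem with $k>m$ and every problem with $C_2=\mathbb R^m$. Given (T1), condition (T3) just says that $\bar p=0$.

We construct feasible primal points directly instead of eliminating multipliers. This gives two results.

- Theorem 3.2 contains the theorem of [17]. At a solution with $\bar p=0$, it replaces (T1) by a rank condition or a strict maximum condition. Under proper efficiency, or under strong pseudoinvexity in $x$ with a normalized $g$, it replaces (T2) by $\bar y\in C_2$. This last condition is necessary for the conclusion.
- Theorem 3.3 uses none of (T1)–(T3), and allows $\bar p\ne0$ and non-isolated solutions. It assumes coercivity, a scalarized weak duality inequality and attainment of the primal value, together with proper efficiency or strong pseudoinvexity. The dual solution may have a different $y$-component.

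For a single convex–concave objective, duality without Hessians follows from classical minimax theory [12, 15]. Thoma, Shen and He [18] relate minimax and saddle points of scalar invex–incave functions under inner Lipschitz or Hölder continuity of the best responses. We assume no such continuity. With several objectives there is a further difficulty: a weighted sum controls only one direction of the objective vector. We overcome it by letting the weight $\lambda$ depend on the error in the objective, which makes the whole error of lower order.

Section 2 contains definitions and a fixed point lemma. Section 3 contains the duality theorems and examples, and Section 4 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^k$, $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ be closed convex cones, with $K$ pointed, and fix $e\in\operatorname{int}K$. We write $C^+$ for the positive dual cone and $N_C(v)$ for the normal cone of a convex set $C$. If $C$ is a closed convex cone and $v\in C$, then
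$$w\in N_C(v)\iff -w\in C^+\ \text{ and }\ v^Tw=0. \tag{1}$$
Throughout, $Q$ denotes a closed convex cone with $K\subset Q\ne\mathbb R^k$.

**Definition 2.1.** A feasible point of a minimization problem, with value $\bar F$, is *efficient* if no feasible value lies in $\bar F-(K\setminus\{0\})$. It is *weakly $Q$-efficient* if none lies in $\bar F-\operatorname{int}Q$. It is *properly efficient* (Henig [9]) if it is weakly $Q$-efficient for some $Q$ with $K\setminus\{0\}\subset\operatorname{int}Q$. For maximization the signs are reversed.

Efficient points are weakly $K$-efficient. In the proper case, $Q^+\setminus\{0\}\subset\operatorname{int}K^+$. We shall use the separation theorem in this form: if a convex set contains $0$ and misses $-\operatorname{int}Q$, then some $\alpha\in Q^+\setminus\{0\}$ is nonnegative on it.

The next lemma is a version, for convex sets, of the fact that the gradient of a coercive function has degree one; see Amann [2].

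**Lemma 2.2.** *Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $\psi\in C^1(\mathbb R^m)$ have compact superlevel sets in $C$. Suppose that every $v\in C$ with $\nabla\psi(v)\in N_C(v)$ maximizes $\psi$ on $C$. Then there are a compact set $E\subset C$ and $\varepsilon_0>0$ with the following property. Every continuous $V:E\to\mathbb R^m$ with $|V-\nabla\psi|\le\varepsilon_0$ on $E$ satisfies $V(v)\in N_C(v)$ for some $v\in E$.*

*Proof.* Assume $\max_C\psi=0$ and put $E_0=\{v\in C:\psi(v)\ge-2\}$. Choose $R$ with $|v|<R$ on $E_0$, and set
$$D=\{v\in C:|v|\le R\},\qquad l=\min\{-2,\min_D\psi\},\qquad E=\{v\in C:\psi(v)\ge l\}.$$
Let $P_C$ denote the projection onto $C$, and put $\Delta_V(v)=P_C(v+V(v))-v$. This vector vanishes exactly when $V(v)\in N_C(v)$. Moreover,
$$\nabla\psi^T\Delta_{\nabla\psi}\ge|\Delta_{\nabla\psi}|^2,\qquad |\Delta_V-\Delta_{\nabla\psi}|\le|V-\nabla\psi|.$$
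The field $\Delta_{\nabla\psi}$ has no zero on the compact set $Z=\{v\in E:\psi(v)\le-1\}$. Hence there are $\varepsilon_0,\gamma>0$ such that $\nabla\psi^T\Delta_V\ge2\gamma$ on $Z$ whenever $|V-\nabla\psi|\le\varepsilon_0$ on $E$.

Fix such a $V$. By uniform continuity there is $\tau\in(0,1]$ such that, for $v\in E$ and $0\le t\le\tau$, the point $T_tv=v+t\Delta_V(v)\in C$ satisfies $\psi(T_tv)\ge\psi(v)+\gamma t$ if $v\in Z$, and $\psi(T_tv)\ge-2$ otherwise. Thus
$$\psi(T_tv)\ge\min\{\psi(v)+\gamma t,\,-2\}, \tag{2}$$
and $T_t(E)\subset E$. Define $T_{j\tau+t}=T_t\circ(T_\tau)^j$ for $j\in\mathbb N$. Then $T_tv$ is continuous on $[0,\infty)\times E$, and (2) holds for all $t\ge0$ by induction. In particular, $T_{t_1}(E)\subset E_0$ for some $t_1\ge\tau$.

Take a continuous $\sigma:D\to[\tau,t_1]$ equal to $\tau$ on $E_0$ and to $t_1$ where $|v|=R$. Brouwer's theorem gives $v\in D$ with $v=P_D(T_{\sigma(v)}v)$. If $|v|=R$, then $v=T_{t_1}v\in E_0$, which is impossible. So $|v|<R$ and $N_D(v)=N_C(v)$, whence $v=P_C(T_{\sigma(v)}v)=T_{\sigma(v)}v$. Now (2) forces $v\in E_0$. Therefore $\sigma(v)=\tau$ and $\Delta_V(v)=0$. ∎

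Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ and the scalar functions $h(x,y,p)$ and $g(u,v,r)$, with $p\in\mathbb R^m$ and $r\in\mathbb R^n$, be of class $C^1$. Derivatives of vector functions are Jacobian matrices. Put
$$F(x,y,p)=f(x,y)+[h-p^T\nabla_ph]e,\qquad Y(x,y,p)=\nabla_yf(x,y)+e(\nabla_ph)^T,$$
$$G(u,v,r)=f(u,v)+[g-r^T\nabla_rg]e,\qquad X(u,v,r)=\nabla_xf(u,v)+e(\nabla_rg)^T,$$
and $\varphi(x,y)=F(x,y,0)$.

The following notions are those of [17]. We absorb the conditions on the kernels $\eta_1,\eta_2$ into the definition and omit the words "higher-order".

**Definition 2.3.** The map $f(\cdot,v)$ is *strongly* (respectively *strictly*) *$K$-pseudoinvex at $u$* if for each $x\in C_1$ there is $\eta_1\in C_1-u$ such that, for all $r$,
$$-X(u,v,r)\eta_1\notin\operatorname{int}K\ \Rightarrow\ f(x,v)-G(u,v,r)\in K\quad(\text{respectively }\notin-K\setminus\{0\}).$$
The map $-f(x,\cdot)$ is *strongly* (respectively *strictly*) *$K$-pseudoinvex at $y$* if for each $v\in C_2$ there is $\eta_2\in C_2-y$ such that, for all $p$,
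$$Y(x,y,p)\eta_2\notin\operatorname{int}K\ \Rightarrow\ F(x,y,p)-f(x,v)\in K\quad(\text{respectively }\notin-K\setminus\{0\}).$$

**Remark 1.** If $\alpha\in K^+\setminus\{0\}$, $X^T\alpha\in C_1^+$ and $u^TX^T\alpha\le0$, then $\alpha^TX\eta_1\ge0$. So the first premise holds for every $x\in C_1$. Likewise, the second premise holds for every $v\in C_2$ if $-Y^T\alpha\in C_2^+$ and $y^TY^T\alpha\ge0$.

## 3. Higher-order symmetric duality

We consider the pair of [17], in the form in which $\lambda$ is not normalized. With $w=Y(x,y,p)^T\lambda$ and $s=X(u,v,r)^T\lambda$, it reads:

$$\text{(MP)}\qquad K\text{-}\min F(x,y,p)\quad\text{s.t.}\quad -w\in C_2^+,\ \ y^Tw\ge0,\ \ p^Tw\ge0,\ \ x\in C_1,\ \ \lambda\in\operatorname{int}K^+;$$

$$\text{(MD)}\qquad K\text{-}\max G(u,v,r)\quad\text{s.t.}\quad s\in C_1^+,\ \ u^Ts\le0,\ \ r^Ts\le0,\ \ v\in C_2,\ \ \lambda\in\operatorname{int}K^+.$$

The compatibility conditions used in [17] are, at a point $(x,y)$,
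$$h(x,y,0)=g(x,y,0),\quad \nabla_xh(x,y,0)=\nabla_rg(x,y,0),\quad \nabla_yh(x,y,0)=\nabla_ph(x,y,0). \tag{C}$$
They say that $G(x,y,0)=\varphi(x,y)$, $X(x,y,0)=\nabla_x\varphi(x,y)$ and $Y(x,y,0)=\nabla_y\varphi(x,y)$.

We first recall weak duality from [17], noting that the two weights need not agree.

**Theorem 3.1.** (Weak duality) *Let $(x,y,\lambda,p)$ and $(u,v,\lambda',r)$ be feasible for (MP) and (MD). Suppose that $f(\cdot,v)$ at $u$ and $-f(x,\cdot)$ at $y$ are $K$-pseudoinvex, one strongly and the other strictly. Then $G(u,v,r)-F(x,y,p)\notin K\setminus\{0\}$.*

*Proof.* By Remark 1, one of the vectors $F(x,y,p)-f(x,v)$ and $f(x,v)-G(u,v,r)$ lies in $K$, and the other is not in $-K\setminus\{0\}$. Since $K$ is pointed, their sum is not in $-K\setminus\{0\}$. ∎

We turn to strong duality. For a feasible $\bar z=(\bar x,\bar y,\bar\lambda,\bar p)$, write $\bar F$ for its value, $\bar w$ for the corresponding $w$, and
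$$\delta(v)=\varphi(\bar x,v)-\bar F.$$
When $\bar p=0$, put $\bar X=X(\bar x,\bar y,0)$ and $\bar Y=Y(\bar x,\bar y,0)$, and consider two conditions.

**(R)** The functions $f$ and $h$ are $C^2$ near the point in question, and the matrices $A=\partial w/\partial p$ and $B=\partial w/\partial y$ at $\bar z$ satisfy
$$B(\ker\bar Y)+A(\bar w^\perp)+\operatorname{range}\bar Y^T=\mathbb R^m.$$

**(M)** We have $\bar y\in C_2$, and the last identity in (C) holds near $(\bar x,\bar y)$. Moreover, for each $\varepsilon>0$,
$$\bar\lambda^T\delta(v)<\varepsilon|\delta(v)|\quad\text{for all }v\in C_2\setminus\{\bar y\}\text{ sufficiently close to }\bar y.$$

The inequality in (M) holds, for instance, if $\bar y$ is a strict local maximizer of $\bar\lambda^T\varphi(\bar x,\cdot)$ on $C_2$.

**Theorem 3.2.** (Strong duality at the same point) *Let $\bar z=(\bar x,\bar y,\bar\lambda,0)$ be weakly $Q$-efficient for (MP). Assume (C) at $(\bar x,\bar y)$, and assume (R) or (M). Then there are $\alpha\in Q^+\setminus\{0\}$ and $\mu\ge0$, with $\mu=0$ if $\bar y\notin C_2$, such that*
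$$\bar X^T\alpha\in C_1^+,\qquad \bar x^T\bar X^T\alpha=0,\qquad \bar Y^T\alpha=\mu\bar w. \tag{3}$$
*Moreover, $(\bar x,\bar y,\lambda,0)$ is feasible for (MD), with value $\bar F$, in each of the following cases:*

1. *The rows of $\bar Y$ are linearly independent. Here $\lambda=\bar\lambda$.*
2. *$\bar y\in C_2$ and $\bar z$ is properly efficient. Here $\lambda$ can be chosen so that $(\bar x,\bar y,\lambda,0)$ is also feasible for (MP).*
3. *$\bar y\in C_2$, $g(\bar x,\bar y,0)=0$, $\nabla_rg(\bar x,\bar y,0)=0$, and $f(\cdot,\bar y)$ is strongly $K$-pseudoinvex at $\bar x$. Here $\lambda=\bar\lambda$.*

*This dual solution is efficient if Theorem 3.1 applies to $\bar z$ and every feasible solution of (MD).*

*Proof.* Let $\Omega=\{b\in\mathbb R^m:\bar w^Tb\ge0\}$ if $\bar y\in C_2$, and $\Omega=\mathbb R^m$ otherwise. Fix $d\in C_1-\bar x$ and $b\in\Omega$. Put $c=\bar Xd+\bar Yb$ and $x_t=\bar x+td$. We claim that, for small $t>0$, there are feasible points $(x_t,y_t,\lambda_t,p_t)$ with
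$$F(x_t,y_t,p_t)=\bar F+tc+o(t). \tag{4}$$

*Step 1: the claim under (R).* Given $\omega,\pi_0\in\mathbb R^m$, consider the equation
$$w(x_t,\ \bar y+tb+\beta,\ \bar\lambda+\nu,\ t\pi_0+\pi)=\bar w+t\omega$$
in the unknowns $(\beta,\pi,\nu)\in\ker\bar Y\times\bar w^\perp\times\mathbb R^k$. Its derivative in these unknowns at the origin is $B\beta+A\pi+\bar Y^T\nu$, which is onto. The implicit function theorem therefore gives a solution of size $O(t)$. Let $y_t,\lambda_t,p_t$ be the resulting arguments of $w$, and let $w_t=\bar w+t\omega$.

We have $\nabla_pF=0$ at $p=0$, and $\bar Y\beta=0$. So (4) follows from (C). Also $\bar w^T\beta=\bar\lambda^T\bar Y\beta=0$. It remains to choose $\omega$ and $\pi_0$ so that the points are feasible.

If $\bar w^Tb\ge0$, take $\omega=\pi_0=0$. Then $w_t=\bar w$, $y_t^Tw_t=\bar y^T\bar w+t\bar w^Tb\ge0$ and $p_t^Tw_t=0$.

Otherwise $\bar y\notin C_2$ and $\bar w\ne0$. Since $C_2^{++}=C_2$, some $\omega\in-C_2^+$ satisfies $\bar y^T\omega>0$. Scale it so that $\bar w^Tb+\bar y^T\omega>0$, and take $\pi_0=\bar w$. Then $-w_t\in C_2^+$, and for small $t>0$,
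$$y_t^Tw_t=\bar y^T\bar w+t(\bar w^Tb+\bar y^T\omega)+O(t^2)>0,\qquad p_t^Tw_t=t|\bar w|^2+O(t^2)>0.$$

*Step 2: the claim under (M).* Fix $\varepsilon>0$ so that the closed $\varepsilon$-ball about $\bar\lambda$ lies in $\operatorname{int}K^+$. Let $D$ be the intersection of $C_2$ with a closed ball about $\bar y$, so small that $\bar\lambda^T\delta<\varepsilon|\delta|$ on $D\setminus\{\bar y\}$. For $(v,\theta)\in D\times[0,1]$ define
$$\zeta=\varphi(x_t,v+t\theta b)-\bar F-tc,\qquad \Psi_t(v,\theta)=\bar\lambda^T\zeta-\varepsilon\big(\sqrt{|\zeta|^2+t^2}-t\big).$$
Let $(v_t,\theta_t)$ maximize $\Psi_t$, and let $\zeta_t$ be the corresponding value of $\zeta$.

As $t\downarrow0$, the function $\Psi_t$ converges uniformly to $\bar\lambda^T\delta(v)-\varepsilon|\delta(v)|$, whose only maximizer in $D$ is $\bar y$. Hence $v_t\to\bar y$. Since $\varphi$ is $C^1$,
$$\zeta_t=\delta(v_t)-t(1-\theta_t)\bar Yb+o(t).$$
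By (M), $\bar\lambda^T\delta(v_t)\le o(1)|\delta(v_t)|$. Also $\bar\lambda^T\bar Yb=\bar w^Tb\ge0$. It follows that $\bar\lambda^T\zeta_t\le o(1)(|\zeta_t|+t)$.

On the other hand, $\Psi_t(v_t,\theta_t)\ge\Psi_t(\bar y,1)=o(t)$. With $q_t=|\zeta_t|/t$, these two estimates give
$$\varepsilon\big(\sqrt{q_t^2+1}-1\big)\le o(1)(q_t+1).$$
Thus $q_t\to0$, which is (4) for $y_t=v_t+t\theta_tb$ and $p_t=0$.

To check feasibility, put
$$\lambda_t=\bar\lambda-\frac{\varepsilon\zeta_t}{\sqrt{|\zeta_t|^2+t^2}}\in\operatorname{int}K^+,\qquad w_t=\nabla_y\varphi(x_t,y_t)^T\lambda_t=Y(x_t,y_t,0)^T\lambda_t.$$
At the maximizer, $\nabla_v\Psi_t=w_t$ and $\partial_\theta\Psi_t=t\,b^Tw_t$. Since $v_t$ is interior to the ball, maximality gives $w_t\in N_{C_2}(v_t)$ and $\theta_tb^Tw_t\ge0$. By (1), $-w_t\in C_2^+$ and $y_t^Tw_t=t\theta_tb^Tw_t\ge0$. The claim is proved.

*Step 3: separation.* By (4) and weak $Q$-efficiency, the convex set $\bar X(C_1-\bar x)+\bar Y\Omega$ misses $-\operatorname{int}Q$. So some $\alpha\in Q^+\setminus\{0\}$ is nonnegative on it. Taking $b=0$ and using (1) gives the first two relations in (3). Taking $d=0$ gives the third, with $\mu=0$ when $\Omega=\mathbb R^m$.

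*Step 4: dual feasibility.* In case 1, the relation $\bar Y^T(\alpha-\mu\bar\lambda)=0$ gives $\alpha=\mu\bar\lambda$. Hence $\mu>0$ and $\bar y\in C_2$, and (3) gives dual feasibility with $\bar\lambda$.

In case 2, choose $Q$ as in the definition of proper efficiency. Then $\alpha\in\operatorname{int}K^+$, and (3) shows that $(\bar x,\bar y,\alpha,0)$ is feasible for both problems.

In case 3, Remark 1 and (3) give $f(x,\bar y)-f(\bar x,\bar y)\in K$ for all $x\in C_1$. So $\bar x$ minimizes $\bar\lambda^Tf(\cdot,\bar y)$ on $C_1$. Since $\bar X=\nabla_xf(\bar x,\bar y)$, the first-order condition and (1) give dual feasibility with $\bar\lambda$.

The values agree by (C), and the efficiency statement follows from Theorem 3.1. ∎

**Remark 2.** (i) Condition (R) fails exactly when some $\xi\ne0$ satisfies
$$\bar Y\xi=0,\qquad A\xi\in\mathbb R\bar w,\qquad B^T\xi\in\operatorname{range}\bar Y^T.$$
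Such a $\xi$ has $\xi^T\bar w=0$, and therefore $\xi^TA\xi=\xi^TB\xi=0$. So (R) holds whenever these two quadratic forms have no common nonzero root in $\ker\bar Y$. This covers a definite $A=(\bar\lambda^Te)\nabla_{pp}h$, a definite $B$ (the usual first-order hypothesis), and a matrix $\bar Y$ of rank $m$.

(ii) Theorem 3.2 contains Theorem 3.2 of [17]. Let $\bar z$ be efficient with $f,h\in C^2$, and assume (T1). Suppose that $\bar p^T\bar w>0$. The inverse function theorem gives a $C^1$ curve $p(t)$ with $p(0)=\bar p$ and $w(\bar x,\bar y,\bar\lambda,p(t))=(1+t)\bar w$. These points are feasible for small $t>0$, and
$$\frac{d}{dt}F(\bar x,\bar y,p(t))\Big|_{t=0}=-\frac{\bar p^T\bar w}{\bar\lambda^Te}\,e\in-\operatorname{int}K,$$
contrary to efficiency. Hence $\bar p^T\bar w=0$, and (T3) is equivalent to $\bar p=0$. Then (T1) implies (R), and (T2) is case 1.

The next theorem allows $\bar p\ne0$ and non-isolated maximizers. In this situation Danskin's theorem [5], even for one objective, yields stationarity only for a convex combination of gradients at several maximizers. A solution of (MD) requires a single maximizer.

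**Theorem 3.3.** (Strong duality without (T1)–(T3)) *Let $\bar z=(\bar x,\bar y,\bar\lambda,\bar p)$ be weakly $Q$-efficient for (MP), and let (C) hold on $C_1\times C_2$. Assume:*

- **(H1)** *$\bar\lambda^T\varphi(\bar x,v)\to-\infty$ as $|v|\to\infty$ in $C_2$.*
- **(H2)** *$\lambda^T\varphi(x,v)\le\lambda^TF(x,y,p)$ for all $v\in C_2$, whenever $(x,y,\lambda,p)$ equals $\bar z$ or is a feasible solution of (MP) with $y\in C_2$, $p=0$ and $(x,\lambda)$ near $(\bar x,\bar\lambda)$.*
- **(H3)** *The set $S=\{v\in C_2:\varphi(\bar x,v)=\bar F\}$ is nonempty.*

*Then there are $\bar v\in S$ and $\alpha\in Q^+\setminus\{0\}$ with*
$$X(\bar x,\bar v,0)^T\alpha\in C_1^+,\qquad \bar x^TX(\bar x,\bar v,0)^T\alpha=0. \tag{5}$$
*Moreover, (MD) has a feasible solution $(\bar x,\bar v,\lambda,0)$ with value $\bar F$ in each of the following cases:*

1. *$\bar z$ is properly efficient.*
2. *For all $v\in S$, we have $g(\bar x,v,0)=0$ and $\nabla_rg(\bar x,v,0)=0$, and $f(\cdot,v)$ is strongly $K$-pseudoinvex at $\bar x$. Here $\lambda=\bar\lambda$.*

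*This dual solution is efficient if Theorem 3.1 applies to $\bar z$ and every feasible solution of (MD).*

*Proof.* Write $J(v)=\nabla_x\varphi(\bar x,v)$, which equals $X(\bar x,v,0)$ for $v\in C_2$. Suppose that (5) has no solution. By separation, for each $v\in S$ the set $J(v)(C_1-\bar x)$ meets $-\operatorname{int}Q$.

*Step 1: a field of descent directions.* The set $S$ is compact by (H1). Cover it by open balls $U_1,\dots,U_L$, with directions $d_j\in C_1-\bar x$ such that $J(v)d_j\in-\operatorname{int}Q$ on $U_j$. Put
$$d(v)=\frac1L\sum_{j=1}^L\min\{1,\operatorname{dist}(v,\mathbb R^m\setminus U_j)\}\,d_j.$$
This map is continuous and bounded. It takes values in the convex set $C_1-\bar x$, which contains $0$, and
$$J(v)d(v)\in-\operatorname{int}Q\qquad(v\in S). \tag{6}$$

*Step 2: feasible points.* Let $\psi=\bar\lambda^T\varphi(\bar x,\cdot)$. If $v\in C_2$ and $\nabla\psi(v)\in N_{C_2}(v)$, then $(\bar x,v,\bar\lambda,0)$ is feasible by (1) and (C). By (H2), such a $v$ maximizes $\psi$ on $C_2$. So Lemma 2.2 applies and provides $E$ and $\varepsilon_0$.

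Choose $\varepsilon>0$ so small that the closed $\varepsilon$-ball about $\bar\lambda$ lies in $\operatorname{int}K^+$, that (H2) applies for $|x-\bar x|\le\varepsilon$ and $|\lambda-\bar\lambda|\le\varepsilon$, and that $\varepsilon\max_E\|\nabla_y\varphi(\bar x,\cdot)\|<\varepsilon_0$. For $t>0$ define
$$\Lambda_t(v)=\bar\lambda-\frac{\varepsilon\,\delta(v)}{|\delta(v)|+t},\qquad V_t(v)=\nabla_y\varphi(\bar x+td(v),v)^T\Lambda_t(v).$$
The field $V_t$ is continuous, and $|V_t-\nabla\psi|\le\varepsilon_0$ on $E$ for small $t$. Hence $V_t(v_t)\in N_{C_2}(v_t)$ for some $v_t\in E$. With $x_t=\bar x+td(v_t)$ and $\lambda_t=\Lambda_t(v_t)$, the point $(x_t,v_t,\lambda_t,0)$ is feasible for (MP).

*Step 3: their values.* Pass to a sequence $t\downarrow0$ along which $v_t\to v_*\in E$. Then
$$\varphi(x_t,v_t)=\bar F+\delta(v_t)+tJ(v_*)d(v_*)+o(t). \tag{7}$$
For each fixed $v\in S$ we also have $\varphi(x_t,v)=\bar F+tJ(v)d(v_*)+o(t)$.

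Applying (H2) at $\bar z$ gives $\bar\lambda^T\delta\le0$ on $C_2$, so
$$\lambda_t^T\delta(v_t)\le-\frac{\varepsilon|\delta(v_t)|^2}{|\delta(v_t)|+t}.$$
Applying (H2) at $(x_t,v_t,\lambda_t,0)$ gives $\lambda_t^T[\varphi(x_t,v_t)-\varphi(x_t,v)]\ge0$. Combining these relations, we obtain
$$\frac{\varepsilon|\delta(v_t)|^2}{|\delta(v_t)|+t}\le t\,\lambda_t^T[J(v_*)-J(v)]d(v_*)+o(t)\qquad(v\in S). \tag{8}$$

First take any $v\in S$. The right side of (8) tends to zero, so $\delta(v_t)\to0$ and $v_*\in S$. Now take $v=v_*$. For $q_t=|\delta(v_t)|/t$, inequality (8) gives $q_t^2/(q_t+1)\to0$. Hence $\delta(v_t)=o(t)$.

By (6) and (7), the feasible value $\varphi(x_t,v_t)$ lies in $\bar F-\operatorname{int}Q$ for small $t$. This contradiction proves (5). The remaining assertions follow as in cases 2 and 3 of Step 4 in the proof of Theorem 3.2, with $\bar v$ in place of $\bar y$. ∎

**Remark 3.** Condition (H3) is necessary for the conclusion. It is automatic if $\bar p=0$ and $\bar y\in C_2$. In that case (H2) says only that Kuhn–Tucker points of $\lambda^T\varphi(x,\cdot)$ on $C_2$ are maximizers, a condition of the kind studied by Martin [13]. It holds, for example, when these functions are pseudoconcave.

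We call $h$ and $g$ *normalized* if $h$ and $\nabla_ph$ vanish whenever $p=0$, and $g$ and $\nabla_rg$ vanish whenever $r=0$. The usual first- and second-order models are normalized. In this case (C) holds everywhere and $\varphi=f$. Under pseudoinvexity, (H2) and (H3) then need not be assumed.

**Corollary 3.4.** *Let $h$ and $g$ be normalized. Suppose that, at every point, $-f(x,\cdot)$ is strongly $K$-pseudoinvex for all $x\in C_1$, and $f(\cdot,v)$ is strictly $K$-pseudoinvex for all $v\in C_2$. Let $\bar z$ be a properly efficient solution of (MP) satisfying (H1). Then (MD) has an efficient solution $(\bar x,\bar v,\lambda,0)$ with value $\bar F$.*

*If the maps $f(\cdot,v)$ are strongly $K$-pseudoinvex, then efficiency of $\bar z$ suffices, and one can take $\lambda=\bar\lambda$.*

*Proof.* By Remark 1, $F(x,y,p)-f(x,v)\in K$ for every feasible solution of (MP) and every $v\in C_2$. This gives (H2). By (H1), the function $\bar\lambda^Tf(\bar x,\cdot)$ has a maximizer $v$ on $C_2$. The point $(\bar x,v,\bar\lambda,0)$ is feasible and has value in $\bar F-K$. Efficiency forces $v\in S$, which gives (H3). Now apply Theorems 3.3 and 3.1. ∎

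In the following examples $K=\mathbb R^k_+$ and $e=(1,\dots,1)^T$. Unless stated otherwise, $h=g=0$ and $C_1,C_2$ are the whole spaces.

**Example 3.1.** The theorem of [17] applies to none of these three problems.

(a) Let $f=x^2+xy-y^4$. Feasible points have $x=4y^3$ and value $16y^6+3y^4$, so $(0,0,1,0)$ is optimal. Here $\bar Y=A=B=0$. Nevertheless (M) holds, and Theorem 3.2 applies.

(b) Let $f=x^2-y^2/2$ and $h=-p^2/2$. Feasibility means $p=-y$, and the value is $x^2$. So $\bar z=(0,1,1,-1)$ is optimal, with $\bar p\ne0$. The identity
$$F(x,y,p)-f(x,v)=\tfrac12(v-y-p)^2+(y+p)(v-y)$$
shows that $-f(x,\cdot)$ is strongly pseudoinvex with $\eta_2=v-y$. Since $f$ is convex in $x$, Corollary 3.4 applies. It gives the dual solution with $\bar v=0$, whereas $v=\bar y$ gives the wrong value $-1/2$.

(c) For $x\in\mathbb R$ and $y\in\mathbb R^3$, let $\rho(y_1)=\max\{|y_1|-1,0\}^3$ and
$$f_0=x^2+xy_1-\rho(y_1)-(y_2-y_1^2)^2,\qquad f=\big(f_0-(y_3-1)^2,\ f_0-(y_3+1)^2\big).$$
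Feasibility means $\rho'(y_1)=x$, $y_2=y_1^2$ and $y_3=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$. Such points maximize $\lambda^Tf(x,\cdot)$ and satisfy $f_0\ge x^2$ and $|y_3|<1$. Hence $\bar z=(0,(1,1,0),(1,1),0)$ is efficient, and (H1)–(H3) hold.

Both components of $f$ are the same convex function of $x$ up to constants, so case 2 of Theorem 3.3 applies. The set $S=\{(a,a^2,0):|a|\le1\}$ is not convex. Its only point that is dual feasible with $u=0$ is $\bar v=0\ne\bar y$.

**Example 3.2.** In each problem below, $\bar z$ is efficient but (MD) has no feasible point with value $\bar F$.

(a) *Coercivity cannot be omitted.* Let $f=x+x^2y$, $C_2=\mathbb R_+$ and $\bar z=(0,0,1,0)$. Feasibility forces $x=0$, and (H2) and (H3) hold. Dual feasibility means $1+2uv=0$ with $v>0$. The dual value is then $-1/(4v)<0=\bar F$.

(b) *Strict $K$-pseudoinvexity cannot replace (M) or (H2).* Let $C_1=\mathbb R_+$, $\bar z=(0,0,(1,1),0)$ and
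$$f=(y^3+xy-x,\ -y^6+xy-x).$$
Every feasible $(x,y)\ne(0,0)$ has $6y^5>x\ge0$. Then $f_1\ge y^3>0$ if $y\ge1$, and $f_1\ge y^3(1-6y^2(1-y))\ge y^3/9>0$ if $y<1$. So $\bar z$ is efficient, and (H1) and (H3) hold.

The map $f(\cdot,v)$ is strongly $K$-pseudoinvex. For $x\ge0$, the function $f_1$ is strictly increasing in $y$ and $f_2$ is strictly concave in $y$. Thus $f(x,v)-f(x,y)\in K\setminus\{0\}$ forces $v>y$ and $\nabla_yf(x,y)\in\operatorname{int}K$, so $-f(x,\cdot)$ is strictly $K$-pseudoinvex. However, dual feasibility forces $v\ge1$, and then $G_1-G_2=v^3+v^6\ge2$.

(c) *The conditions $\bar y\in C_2$ and (H3) are not automatic.* Let $f=(x^2+y-y^2,\ x^2-y)$, $C_2=\mathbb R_+$ and $\bar z=(0,-1,(1,3),0)$. Feasible points have $y<1/2$, so $\bar z$ is efficient with $\bar F=(-2,1)$. Conditions (R), (H1), (H2) and strong pseudoinvexity in $x$ all hold. But dual feasible points have $u=0$ and $G_2=-v\le0$.

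(d) *Efficiency alone does not give an interior weight.* Let $f=(x-y^2,\ x^2-y^2)$ and $\bar z=(0,0,(1,1),0)$. The feasible values are $(x,x^2)$, and (R), (M) and (H1)–(H3) all hold. Dual feasibility forces $u<0$, so $G_1-G_2=u-u^2<0$.

Finally, replace the data by
$$\hat f(v,u)=-f(u,v),\qquad \hat h(v,u,r)=-g(u,v,r),\qquad \hat g(y,x,p)=-h(x,y,p),$$
and interchange $C_1$ and $C_2$. This exchanges (MP) with (MD), up to the sign of the objectives, and exchanges the two parts of Definition 2.3. Each strong duality result above therefore has a converse. Corollary 3.4 becomes the following statement, in which the strong and strict assumptions are placed as in the weak duality theorem of [17].

**Theorem 3.5.** (Converse duality) *Let $h$ and $g$ be normalized. Suppose that, at every point, $f(\cdot,v)$ is strongly $K$-pseudoinvex for all $v\in C_2$, and $-f(x,\cdot)$ is strictly $K$-pseudoinvex for all $x\in C_1$. Let $(\bar u,\bar v,\bar\lambda,\bar r)$ be properly efficient for (MD), and suppose that $\bar\lambda^Tf(x,\bar v)\to+\infty$ as $|x|\to\infty$ in $C_1$. Then (MP) has an efficient solution $(\bar x,\bar v,\lambda,0)$ with the same value.*

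## 4. Conclusion

Theorem 3.2 extends the strong duality theorem of [17] to singular Hessians, to $C^1$ data under a strict maximum condition, and to dependent gradients under proper efficiency or strong pseudoinvexity. Theorem 3.3 exchanges all three assumptions (T1)–(T3) for the global conditions (H1)–(H3), again with proper efficiency or strong pseudoinvexity. Neither theorem contains the other, as Example 3.1(b) and the absence of global assumptions in Theorem 3.2 show. Example 3.2 shows that the substitute assumptions cannot simply be deleted. Nondifferentiable models with support functions, such as those of [7, 19], are not treated here.
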